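# Tight Linear Rates of Hierarchical ADMM on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Wei and Nghiem proposed hierarchical ADMM (hADMM) for optimization over trees and certified a linear rate by a semidefinite program (SDP). This paper determines how far that rate can be improved. Let the non-root costs be smooth and strongly convex with condition number $\kappa$, and let $\chi$ be a condition number of the full-rank coupling constraints. With a suitable penalty, the worst-case time constant of hADMM is at most $\chi\sqrt{2\kappa+1}+39$ on every tree, even if the strongly convex root cost has no Lipschitz gradient. Suppose also that the child-side constraint matrices are orthogonal, the root is coupled to its children, and $\kappa\ge2$. Then no fixed penalty achieves less than $\chi\sqrt{\kappa-1}-7$, and the SDP cannot certify less than $2\chi(\chi-1)\sqrt{2\kappa}$. For disjoint problems of depth $D\to\infty$ with no bound on the root's curvature, the optimal time constant lies asymptotically between $\frac2\pi D\sqrt{2\kappa-1}$ and $\frac2\pi D\sqrt{2\kappa+1}$. For consensus on a complete binary tree with $N$ nodes, the worst-case communication of hADMM exceeds that of flattened ADMM by a factor $\Omega(\sqrt N/\log N)$.

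## I. Introduction

The alternating direction method of multipliers (ADMM) solves a coupled convex problem through local minimizations and multiplier updates. On a network, its communication cost is the traffic per iteration times the number of iterations. A design that lowers the first factor may raise the second.

For tree networks with affine parent–child constraints, Nguyen, Wei and Nghiem [1] introduced hADMM, which sends one query and one response per edge in each iteration. Their baseline, flattened ADMM (fADMM), relays messages between the root and every other node. They prove linear convergence of hADMM with a rate given by an SDP, and propose this rate as a criterion for topology design. They give no lower bound, so the true dependence of the iteration count on the tree is left open.

The **main contributions** of this paper are the following.

- We bound the rate of hADMM for every penalty and every tree. For smooth strongly convex costs, the tuned time constant is linear in $\chi$. A bound of the same order needs only strongly convex non-root costs and quadratic growth of the dual function.
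- For orthogonal child-side matrices, we give quadratic examples that match the tuned bound on every tree, up to a factor tending to $\sqrt2$ as $\kappa\to\infty$. On deep disjoint problems the factor tends to $1$. The SDP certificate is at least quadratic in $\chi$.
- For consensus with no bound on the root's curvature, we show that hADMM has no worst-case communication advantage over fADMM on any tree as $\kappa\to\infty$. We also show that the ranking of topologies depends on a parameter that the SDP does not use.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_W^2=x^HWx$, where $x^H$ is the conjugate transpose. $F^*$ is the convex conjugate of $F$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex, so $\mu=2\alpha$ in the convention of [1]. It is $L$-smooth if its gradient is $L$-Lipschitz.

## II. Problem Formulation and Related Literature

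### A. Hierarchical optimization and hADMM

Consider a rooted tree with $D\ge2$ levels and $N$ nodes. Let $x_d$ collect the variables at level $d$, and let $f_d$ be the sum of the node costs at that level. The problem of [1] is

$$\min_x\ f(x)=\sum_{d=1}^Df_d(x_d)\quad\text{s.t.}\quad A_dx_d+B_dx_{d+1}=c_d,\quad 1\le d<D. \tag{1}$$

Write $Ax=(A_dx_d)_{d<D}$, $Bx=(B_dx_{d+1})_{d<D}$, $C=A+B$ and $\beta=\|B\|>0$. The constraints read $Cx=c$. Deleting the root's columns from $C$ gives the matrix $\Lambda$ of [1, Proposition 1].

Fix a penalty $\rho>0$. One iteration of hADMM minimizes

$$f(x)+\langle y^k,Cx-c\rangle+\tfrac\rho2\|Cx-c\|^2$$

over $x_1,\dots,x_D$ in turn, and then sets $y^{k+1}=y^k+\rho(Cx^{k+1}-c)$.

In a *consensus problem*, each child variable equals its parent's variable. In a *disjoint problem*, each parent variable is the concatenation of its children's variables. In both cases every $B_d$ is orthogonal. Whenever this holds, an orthogonal change of the constraint rows lets us assume $B_d=-I$.

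### B. The rate certificate of [1]

Theorem 3 of [1] shows that a weighted squared error shrinks by a factor $1+\gamma^\star$ in each iteration. Take $B_d=-I$ and uniform constants $\mu,L$ at the non-root nodes. By the identity in the proof of [1, Proposition 1], $\gamma^\star$ is the largest $\gamma$ such that, for all vectors $y,z,r,\delta$,

$$\begin{aligned}&\tfrac{2(1-t)}L\|\Lambda^\top y-(\Lambda+I)^\top\delta\|^2+(t\mu-\sigma_0)\|z\|^2+\sigma_0\|z-\delta/\rho\|^2+\rho\|r-\delta/\rho\|^2\\&\qquad\ge\gamma\big(\|y\|^2/\rho+(\rho+\sigma_0)\|z\|^2\big).\end{aligned} \tag{2}$$

Here $t\in(0,1)$ and $\sigma_0\in(0,t\mu)$ are free parameters. The certified time constant is $T_{\rm SDP}=1/\big(1-(1+\gamma^\star)^{-1/2}\big)$.

### C. Related rates

For two blocks, linear rates appear in [2], [3], and Giselsson and Boyd [4] give tight ones. We use the following case of their result. If one block is $\mu$-strongly convex and $L$-smooth with constraint matrix $-I$, and the other is closed and convex, then ADMM with $\rho=\sqrt{\mu L}$ converges with factor $\sqrt\kappa/(\sqrt\kappa+1)$, where $\kappa=L/\mu$. The multi-block rates in [5] restrict the size of the penalty.

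On graphs, Wei and Ozdaglar [6] prove a sublinear rate for sequential consensus ADMM. The global linear rates for decentralized ADMM in [7], [8] give iteration bounds at least linear in the inverse spectral gap. França and Bento [9] obtain a square-root dependence for a quadratic averaging problem by computing eigenvalues. Our upper bounds give that dependence for hADMM with nonquadratic costs and general affine couplings.

First-order methods reach the optimal order $\sqrt\kappa\,\|C\|/\sigma_{\min}(C)$ through momentum and Chebyshev acceleration [10], [11]; see [12] for coupled constraints. The lower bounds in those works choose a hard network or matrix. Ours concern hADMM only, but hold for each given tree and coupling.

## III. Convergence Rate Analysis of hADMM

Let $\Phi(y)=\inf_x\{f(x)+\langle y,Cx-c\rangle\}$ be the dual function, and let $Y^\star$ be its set of maximizers. We work in two scenarios, summarized in Table I.

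**Scenario 1.** All costs are closed, proper and convex, and $f_2,\dots,f_D$ are $\mu$-strongly convex. A Karush–Kuhn–Tucker (KKT) point exists, and the root subproblems have solutions. For some $\nu>0$ and all $y$,

$$\max\Phi-\Phi(y)\ge\tfrac\nu2\operatorname{dist}(y,Y^\star)^2 .$$

**Scenario 2.** The non-root costs are $\mu$-strongly convex and $L$-smooth. The root cost is differentiable, strongly convex with any positive modulus, and $L_1$-smooth, where $L_1=\infty$ means no restriction. Moreover,

$$\nu:=\lambda_{\min}\big(C\operatorname{diag}(L_1^{-1}I,L^{-1}I,\dots,L^{-1}I)\,C^\top\big)>0 .$$

In Scenario 2 the function $\Phi$ is $\nu$-strongly concave, so Scenario 1 holds. We then set

$$\kappa=L/\mu,\qquad \chi=\beta/\sqrt{L\nu}.$$

The case $L_1=\infty$ is the setting of [1, Theorem 3 and Proposition 1] with uniform constants, and gives $\chi=\beta/\sigma_{\min}(\Lambda)$. The case $L_1=L$ gives $\chi=\beta/\sigma_{\min}(C)$.

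**Table I. Assumptions and results.**

| Assumptions | Result |
|---|---|
| Scenario 1 | Theorem 1: contraction over a window of iterations |
| Scenario 2 | Theorem 2: upper bound on the time constant |
| Scenario 2, orthogonal $B_d$, $A_1\ne0$, $\kappa\ge2$ | Theorem 3: lower bound on every tree |
| Scenario 2, disjoint problem, $L_1=\infty$, $\kappa\ge2$ | Theorem 4: leading constant as $D\to\infty$ |

For a primal solution $x^\star$, we measure the error by

$$V^k=\tfrac1\rho\operatorname{dist}(y^k,Y^\star)^2+\rho\|B(x^k-x^\star)\|^2 .$$

Fix the tree, the matrices and the constants $\mu,L,L_1$. Let $R(\rho)$ be the infimum of all $R>0$ for which some constant $K$ gives $V^k\le KR^{2k}V^0$ for all costs in Scenario 2, all initial points and all $k$. The *worst-case time constant* and its tuned value are

$$T(\rho)=\frac1{1-R(\rho)},\qquad T^\star=\inf_{\rho>0}T(\rho).$$

### A. Upper bounds

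**Theorem 1.** *In Scenario 1, $V^k$ is nonincreasing, and $V^{k+n}\le\frac45V^k$ whenever*

$$n\ge400\Big(1+\frac{\rho\beta^2}\mu+\frac1{\rho\nu}\Big).$$

*Proof.* See Appendix B. ∎

Theorem 1 requires no smoothness or rank condition. The depth and the matrices $A_d$ enter only through $\nu$. With smoothness, the leading constants can be made nearly exact.

**Theorem 2.** *In Scenario 2, for every $\rho>0$,*

$$T(\rho)\le\max\Big\{\Big(2+\frac1\kappa\Big)\frac{\rho\beta^2}\mu,\ \frac1{\rho\nu}\Big\}+39 .$$

*In particular, the penalty $\rho=\sqrt{\mu/((2+1/\kappa)\beta^2\nu)}$ gives $T^\star\le\chi\sqrt{2\kappa+1}+39$.*

*Proof.* See Appendix C. ∎

### B. Lower bounds

**Theorem 3.** *In Scenario 2, let every $B_d$ be orthogonal, $A_1\ne0$ and $\kappa\ge2$. For every $\rho>0$,*

$$T(\rho)\ge\max\Big\{\frac\rho\mu,\ \Big(1-\frac1\kappa\Big)\frac1{\rho\nu}\Big\}-7 .$$

*In particular, $T^\star\ge\chi\sqrt{\kappa-1}-7$. These bounds already hold over quadratic costs.*

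*Proof.* See Appendix D. ∎

For large $\kappa$, the two theorems differ by the factor $2$ in front of $\rho/\mu$. Neither side can be improved uniformly in this limit. On a star with $L_1=\infty$ we have $\chi=1$ and $T^\star\le\sqrt\kappa+1$ by [4], so Theorem 3 has the right constant there. On deep disjoint problems, Theorem 2 has the right constant.

**Theorem 4.** *In Scenario 2, fix $\kappa\ge2$ and $L_1=\infty$. For disjoint problems on any sequence of trees with depth $D\to\infty$,*

$$\frac2\pi\sqrt{2\kappa-1}\le\liminf\frac{T^\star}D\le\limsup\frac{T^\star}D\le\frac2\pi\sqrt{2\kappa+1}.$$

*Proof.* See Appendix E. ∎

### C. The gap to the certificate

**Proposition 1.** *Let every $B_d$ be orthogonal, and put $\chi=1/\sigma_{\min}(\Lambda)$. For all $\rho,t,\sigma_0$ in (2),*

$$T_{\rm SDP}\ge2\chi(\chi-1)\sqrt{2\kappa}.$$

*Proof.* See Appendix F. ∎

**Remark 1.** The SDP does not involve $L_1$, and a finite $L_1$ can only lower $\chi$. Proposition 1 therefore holds with the $\chi$ of Scenario 2 for every $L_1$. Under the assumptions of Theorem 3, the dependence on $\chi$ can be improved from at least quadratic to linear, and no further.

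## IV. Examples

Throughout this section, Scenario 2 holds with $\kappa\ge2$.

### A. Disjoint problems

Let $L_1=\infty$. The constraints split into one chain of copies for each scalar leaf variable. Thus $\Lambda$ is a direct sum of bidiagonal difference matrices, the largest of order $D-1$, and

$$\frac1\chi=2\sin\frac\pi{4D-2}. \tag{3}$$

Hence $T^\star=\Theta(D\sqrt\kappa)$, whatever the number of nodes, while $T_{\rm SDP}=\Omega(D^2\sqrt\kappa)$. The penalty in Theorem 2 is of order $D\sqrt{\mu L}$.

### B. Communication cost for consensus

Let $h_v$ be the number of hops from node $v$ to the root, and let $\bar h$ be its mean over the non-root nodes. Counting as in [1], an iteration costs $2(N-1)$ vector transmissions for hADMM and $2(N-1)\bar h$ for fADMM. Define the cost of a method as this count times its tuned worst-case time constant.

**Corollary 1.** *For consensus on any tree with $L_1=\infty$, we have $\chi\ge\bar h$ and*

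$$\frac{\text{cost of hADMM}}{\text{cost of fADMM}}\ge\frac{\chi\sqrt{\kappa-1}-7}{\bar h(\sqrt\kappa+1)}\ge1-O(\kappa^{-1/2}).$$

*On complete binary trees the ratio is $\Omega(\sqrt N/\log N)$.*

*Proof.* Here fADMM is two-block ADMM on a star, so its time constant is at most $\sqrt\kappa+1$ by [4]. Theorem 3 then gives the first inequality.

Next, $\chi^{-2}$ is the minimum of $\sum_{\{u,v\}}(\xi_u-\xi_v)^2/\sum_v\xi_v^2$ over nonzero $\xi$ vanishing at the root, where the first sum runs over edges. The choice $\xi_v=h_v$ gives $\chi^2\ge\sum_vh_v^2/(N-1)\ge\bar h^2$. On a complete binary tree, the choice $\xi_v=1$ off the root gives $\chi^2\ge(N-1)/2$, while $\bar h\le\log_2N$. ∎

So the factor $\bar h$ saved in each iteration is paid back in the number of iterations. This is a worst-case statement about consensus. It does not conflict with the savings measured in [1] on other problems.

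### C. Two topologies

Consider consensus on two trees with three levels and $N=1+n+n^2$ nodes, where $n\ge2$. In the *balanced tree*, the root and each of its children have $n$ children. In the *broom*, the root has one child, which is the parent of all remaining nodes.

If $L_1=L$, then $\chi^{-2}$ is the second smallest Laplacian eigenvalue. If $L_1=\infty$, it is the smallest eigenvalue of the Laplacian with the root's row and column deleted. In the latter matrix, a child of the root with $q$ leaves contributes a block whose smallest eigenvalue solves $\lambda^2-(q+2)\lambda+1=0$, and so is $\Theta(1/q)$.

In the balanced tree this eigenvalue is repeated, so by interlacing it also equals the second Laplacian eigenvalue. The broom is a star as an unrooted graph, so its second Laplacian eigenvalue is $1$. Theorems 2 and 3 give Table II.

**Table II. Order of $T^\star$.**

| | Balanced tree | Broom |
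|---|---|---|
| $L_1=\infty$ | $\sqrt\kappa\,N^{1/4}$ | $\sqrt\kappa\,N^{1/2}$ |
| $L_1=L$ | $\sqrt\kappa\,N^{1/4}$ | $\sqrt\kappa$ |

The ranking reverses by a polynomial factor. The SDP is the same in both rows, so it cannot rank both correctly.

## V. Conclusion

For orthogonal child-side matrices, a coupled root and $\kappa\ge2$, the tuned worst-case time constant of hADMM is $\Theta(\chi\sqrt\kappa)$ on every tree. The method is thus much faster than its certificate when $\chi$ is large, but on consensus problems it can need far more communication than fADMM. The lower bounds concern a single fixed penalty and do not cover penalties that vary across edges or iterations. The exact constant in Theorem 4 for finite $\kappa$ remains open.

## Appendix A. Normalization and Basic Identities

Divide the constraints by $\beta$, the costs by $\rho\beta^2$, and the multipliers by $\rho\beta$. The primal iterates do not change, and now $\rho=\beta=1$. The constants $\mu,L,L_1$ are divided by $\rho\beta^2$, and $\nu$ is multiplied by $\rho$. Appendices A–E use these scaled constants.

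Fix a KKT point $(x^\star,y^\star)$, and let $x^k,y^k$ denote the errors from it. Put

$$F(x)=f(x^\star+x)-f(x^\star)+\langle y^\star,Cx\rangle .$$

Then $F\ge F(0)=0$ and $F^*\ge0$. Let $P$ be the projection onto the non-root coordinates, so that $\|Bx\|\le\|Px\|$. Define

$$a^k=Ax^k,\quad b^k=-Bx^k,\quad\delta^k=b^k-b^{k-1},\quad p^k=y^k+\delta^k,\quad e^k=a^k-b^{k-1}.$$

For $k\ge1$, the multiplier update and the optimality conditions of the subproblems are

$$y^k-y^{k-1}=Cx^k,\qquad g^k:=-C^\top y^k-A^\top\delta^k=-C^\top p^k+B^\top\delta^k\in\partial F(x^k). \tag{4}$$

Let $E^k=\|y^k\|^2+\|b^k\|^2$. Expanding $\langle g^k,x^k\rangle=-\langle y^k,Cx^k\rangle-\langle\delta^k,Cx^k+b^k\rangle$ and using $e^k=Cx^k+\delta^k$ gives

$$E^{k-1}-E^k=2\langle g^k,x^k\rangle+\|e^k\|^2,\qquad\langle g^k,x^k\rangle=F(x^k)+F^*(g^k)\ge\mu\|Px^k\|^2. \tag{5}$$

This is the descent identity behind [1, Theorem 1]. It holds for every $y^\star\in Y^\star$, so $V^k$ is nonincreasing.

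## Appendix B. Proof of Theorem 1

The proof tests each subgradient against the sum of all later iterates. This imitates the multiplier method for damped wave equations [13].

It suffices to treat $k=0$. Let $y^\star$ be the point of $Y^\star$ nearest to the initial multiplier, and put $Y=Y^\star-y^\star$. Rescale the variables so that $E^0=V^0=1$, and set $\Delta=1-E^n\in[0,1]$. A bar denotes the mean over $1\le k\le n$.

By (5), we have $\|b^k\|\le1$, $\sum_{k=1}^n\|b^k\|^2\le1/(2\mu)$ and $\sum_{k=1}^n\|e^k\|^2\le1$. Hence $\|b^k\|^2$, $\|b^{k-1}\|^2$ and $\|e^k\|^2$ each have mean at most $1/400$. Since $a^k=b^{k-1}+e^k$, the mean of $\|a^k\|$ is at most $1/10$.

*Step 1: the last multiplier is close to the mean.* By (4),

$$\sum_{1\le k<j\le n}\langle g^k,x^j\rangle=\sum_{k=1}^n\langle y^k,y^k-y^n\rangle-\sum_{j=1}^n\langle b^{j-1}-b^0,a^j\rangle .$$

Since $\langle g^k,x^j\rangle\le F^*(g^k)+F(x^j)$, the left side is at most $n\Delta/2$ by (5). Thus the mean of $\langle y^k,y^k-y^n\rangle$ is at most $\Delta/2+1/5$. Also, $E^k\ge E^n$ implies

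$$2\langle y^k,y^k-y^n\rangle\ge\|y^k-y^n\|^2+\|b^n\|^2-\|b^k\|^2 .$$

Averaging gives

$$\|\bar y-y^n\|^2+\|b^n\|^2\le\Delta+0.41. \tag{6}$$

*Step 2: the mean is close to $Y$.* Strong convexity gives $F(x)\ge2F(x/2)+\frac\mu4\|Bx\|^2$. Therefore $F^*(g+B^\top u)\le2F^*(g)+\|u\|^2/\mu$ for all $g,u$.

We have $\|\bar\delta\|\le2/n$, and $F^*(\bar g)\le1/(2n)$ by convexity and (5). Since $F^*(-C^\top y)=\max\Phi-\Phi(y^\star+y)$,

$$\tfrac\nu2\operatorname{dist}(\bar p,Y)^2\le F^*(\bar g-B^\top\bar\delta)\le\frac1n+\frac4{\mu n^2}\le\frac{1.01}n .$$

As $\bar y=\bar p-\bar\delta$, it follows that $\operatorname{dist}(\bar y,Y)\le0.08$.

Together with (6), this yields $\sqrt{V^n}\le\sqrt{\Delta+0.41}+0.08$. If $\Delta\le1/5$, then $V^n<0.75$. Otherwise $V^n\le E^n<4/5$. ∎

## Appendix C. Proof of Theorem 2

We use a Zames–Falb multiplier [14] with exponential weights, as in [15], [16]. Define

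$$\frac1\eta=\max\Big\{\frac{2+1/\kappa}\mu,\frac1\nu\Big\}+21,\qquad m=\Big(2+\frac1\kappa\Big)\eta,\qquad q=m-\eta,\qquad\ell=L-m .$$

Then

$$\eta\le\tfrac1{21},\qquad m<\mu,\qquad\kappa m\le L,\qquad\eta<q\le2\eta,\qquad\eta e^{21\eta}\le\nu. \tag{7}$$

The last inequality follows from $1/\nu\le(1-21\eta)/\eta$. Let $W$ be the block-diagonal matrix equal to $I/L_1$ at the root and $I/\ell$ elsewhere. Put $\gamma_{\max}=\eta-9\eta^2$.

**Lemma 1.** *Let $0<\gamma\le\gamma_{\max}$, let $z\in\mathbb C$ satisfy $|z|^2=1+2\gamma$, and put*

$$s=1-z,\qquad M(z)=\frac{s+2\gamma}{s+2\gamma+q}.$$

*Suppose that complex vectors satisfy $b=-Bx$, $Cx=s(p-sb)$ and $G=-C^\top p+sB^\top b-mPx$. Then*

$$-\operatorname{Re}\big[M(z)(x-WG)^HG\big]\ge\frac{q\gamma\eta^2}{12}\big(\|p\|^2+\|b\|^2\big).$$

*Proof.* Write $S=|s|^2\le5$, so that $\operatorname{Re}s=S/2-\gamma$. Abbreviate $\mathsf p=\|p\|$, $\mathsf b=\|b\|$ and $\mathsf x^2=\|Px\|^2-\mathsf b^2\ge0$. The hypotheses give

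$$-(x-WG)^HG=\bar s\,\mathsf p^2+(s+m)\mathsf b^2-\bar s^{\,2}b^Hp+m\mathsf x^2+\|G\|_W^2, \tag{8}$$

where the bar now denotes complex conjugation.

*Step 1: the phase of $M$.* A direct computation gives

$$|s+2\gamma+q|^2M=\Gamma+\mathrm iq\operatorname{Im}s,\qquad\Gamma=S(1+2\gamma+q/2)+q\gamma .$$

Hence $\operatorname{Re}M\ge q\gamma/9$, and $M=(1+\mathrm i\vartheta)\operatorname{Re}M$ with $\vartheta=q\operatorname{Im}s/\Gamma$. Let $\Psi$ be the real part of $(1+\mathrm i\vartheta)$ times (8). It suffices to prove $\Psi\ge\frac34\eta^2(\mathsf p^2+\mathsf b^2)$.

Since $(\operatorname{Im}s)^2\le S\le\Gamma$, we have $S\sqrt{1+\vartheta^2}\le S+q^2/2$. With $u=\vartheta\operatorname{Im}s$, this gives

$$\Psi\ge u(\mathsf p^2-\mathsf b^2)+\tfrac S2(\mathsf p-\mathsf b)^2-(\gamma+\eta^2)(\mathsf p^2+\mathsf b^2)+m\mathsf b^2+m\mathsf x^2+\|G\|_W^2. \tag{9}$$

Put $w=S-(|z|-1)^2$. Then $0\le w\le S\le w+\gamma^2$ and $(\operatorname{Im}s)^2=w(|z|-w/4)$. The number $\tilde u=q|z|w/\Gamma$ satisfies $\tilde u\le q$ and $0\le\tilde u-u\le qS/4$. Completing the square in $\mathsf p-\mathsf b$ gives

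$$u(\mathsf p^2-\mathsf b^2)+\tfrac S2(\mathsf p-\mathsf b)^2\ge\tilde u(\mathsf p^2-\mathsf b^2)-\tfrac{q^2S}{32}(\mathsf p+\mathsf b)^2\ge\tilde u(\mathsf p^2-\mathsf b^2)-\tfrac54\eta^2(\mathsf p^2+\mathsf b^2).$$

Let $u_0=qw/(w+\eta m)$ and $u_1=\max\{\tilde u,u_0\}\le q$. Because $\Gamma\le(1+3\eta)(w+\eta m)$, we have $u_1-\tilde u\le3\eta q\le6\eta^2$. Set

$$\gamma'=\gamma+9\eta^2\le\eta,\qquad\alpha_p=\gamma'-u_1,\qquad\alpha_b=m-\gamma'-u_1\ge0 .$$

Substituting these estimates into (9) yields

$$\Psi\ge\tfrac34\eta^2(\mathsf p^2+\mathsf b^2)-\alpha_p\mathsf p^2+\alpha_b\mathsf b^2+m\mathsf x^2+\|G\|_W^2 .$$

It remains to prove

$$\alpha_p\mathsf p^2\le\alpha_b\mathsf b^2+m\mathsf x^2+\|G\|_W^2. \tag{10}$$

*Step 2: proof of (10).* We may assume $\alpha_p>0$. Then $u_1<\eta$ and $\alpha_b>0$. Put $Z=\max\{|s+m|^2/\alpha_b,\ m\}$. We first show that

$$\alpha_p(\ell+Z)\le\nu L. \tag{11}$$

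If $Z=m$, this follows from $\alpha_p\le\eta\le\nu$. For the other case, use $m\le3\eta$ and $m-\gamma\le(1+9\eta)(m-\gamma')$ to get

$$|s+m|^2=(1+m)S+m^2-2m\gamma\le(1+m)\big(w+(m-\gamma)^2\big)\le e^{21\eta}\big(w+(m-\gamma')^2\big).$$

Since $\gamma'\le\eta\le m/2$,

$$\frac{\alpha_p}{\alpha_b}(m-\gamma')^2\le\gamma'(m-\gamma')\le\eta q .$$

The inequality $u_1\ge u_0$ means $w\le\eta mu_1/(q-u_1)$. Also, $q-u_1=(\eta-u_1)+\eta/\kappa$, so $(q-u_1)^2\ge4(\eta-u_1)\eta/\kappa$. Therefore

$$\frac{\alpha_p}{\alpha_b}w\le\frac{(\eta-u_1)\,\eta mu_1}{(q-u_1)^2}\le\frac{\kappa mu_1}4\le\frac{(\ell+m)u_1}4\le\ell u_1+\eta^2 .$$

Adding $\alpha_p\ell\le(\eta-u_1)\ell$, we obtain $\alpha_p(\ell+Z)\le e^{21\eta}\eta(\ell+q+\eta)=e^{21\eta}\eta L$. Now (7) gives (11).

Next, $\|B\|=1$ implies

$$\|sB^\top b-mPx\|^2\le|s+m|^2\mathsf b^2+m^2\mathsf x^2\le Z(\alpha_b\mathsf b^2+m\mathsf x^2).$$

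The root block of $C^\top p$ is $-G_1$, and $PC^\top p=-PG+sB^\top b-mPx$. The definition of $\nu$ and the Cauchy–Schwarz inequality give

$$\nu\mathsf p^2\le\frac{\|G_1\|^2}{L_1}+\frac{\|PC^\top p\|^2}L\le\frac{\|G_1\|^2}{L_1}+\frac{\ell+Z}L\Big(\frac{\|PG\|^2}\ell+\alpha_b\mathsf b^2+m\mathsf x^2\Big).$$

Multiplying by $\alpha_p/\nu\le1$ and applying (11) proves (10). ∎

We now prove the theorem. Below, $K$ and $K'$ denote constants independent of the costs and of the initial point. Let $\zeta_0=R(\rho)^{-2}$, which exceeds $1$ by Theorem 1. Suppose for a contradiction that $\zeta_0\le1+2\gamma_{\max}$.

Take $\zeta=1+2\gamma$ with $(1+\zeta_0)/2\le\zeta<\zeta_0$. Then $\sum_k\zeta^kE^k<\infty$. By (5) and the strong convexity of all costs, also $\sum_k\zeta^k\|x^k\|^2<\infty$. All series below therefore converge absolutely.

*Step A: an inequality from convexity.* Put $\varphi=F-\frac m2\|P\cdot\|^2$ and $G^k=g^k-mPx^k=\nabla\varphi(x^k)$. The standard inequality for smooth convex functions [17, Theorem 2.1.5], applied blockwise, gives

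$$\varphi(x)\ge\varphi(x')+\langle\nabla\varphi(x'),x-x'\rangle+\tfrac12\|\nabla\varphi(x)-\nabla\varphi(x')\|_W^2 .$$

Define $X^k=x^k-WG^k$ and $\psi^k=\langle G^k,x^k\rangle-\varphi(x^k)-\frac12\|G^k\|_W^2$. Applying the inequality to pairs among $x^k$, $x^j$ and $0$ shows that, for $j,k\ge1$,

$$\langle X^k,G^k-G^j\rangle\ge\psi^k-\psi^j,\qquad\langle X^k,G^k\rangle\ge\psi^k\ge0 .$$

Let $\theta_i=q/(\zeta+q)^{i+1}$ for $i\ge0$. Then $M(z)=1-\sum_i\theta_iz^i$ and $\sum_i\theta_i\le\sum_i\theta_i\zeta^i=1$. Consequently,

$$\sum_{k\ge1}\zeta^k\Big\langle X^k,G^k-\sum_{i=0}^{k-1}\theta_iG^{k-i}\Big\rangle\ge\sum_{k\ge1}\zeta^k\Big(\psi^k-\sum_{i=0}^{k-1}\theta_i\psi^{k-i}\Big)=0. \tag{12}$$

*Step B: the initial point.* The trajectory depends on $x^0$ only through $b^0$, and $C$ has full row rank. Using pseudoinverses, set $x^0=-B^+b^0$, $x^{-1}=C^+(y^0-Cx^0)$, and $x^k=0$ for $k\le-2$. For $k\le0$, put $y^k=\sum_{j\le k}Cx^j$ and define $b^k,\delta^k,p^k,g^k,G^k,X^k$ by their linear formulas. The linear relations in (4) now hold for all integers $k$.

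For $j\in\{-1,0\}$ and every $k$, we have $|\langle X^k,G^j\rangle|\le KE^0$. Indeed, this inner product involves $X^k$ only through $Cx^k$, $Px^k$ and $G^k$, and each of these is $O(\sqrt{E^0})$ by (4) and (5). Since $\sum_i\theta_i\zeta^i=1$, extending the sums in (12) gives

$$\sum_{k\in\mathbb Z}\zeta^k\Big\langle X^k,G^k-\sum_{i\ge0}\theta_iG^{k-i}\Big\rangle\ge-KE^0 .$$

*Step C: conclusion.* On the circle $|z|^2=\zeta$, the generating functions $\sum_kx^kz^k$, $\sum_kp^kz^k$, and so on satisfy the hypotheses of Lemma 1. Parseval's identity therefore bounds $\sum_k\zeta^k(\|p^k\|^2+\|b^k\|^2)$ by a constant times $E^0$, uniformly over our range of $\zeta$. Using $y^k=p^k-b^k+b^{k-1}$ and letting $\zeta\uparrow\zeta_0$, we obtain $K'>1$ with

$$\sum_{k\ge0}\zeta_0^kE^k\le K'E^0 .$$

We finish with Datko's argument [18]. The same bound holds from every starting time $n$. So the tails $U_n=\sum_{k\ge n}\zeta_0^kE^k$ satisfy $U_n\le K'(U_n-U_{n+1})$. Hence

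$$E^n\le K'(1-1/K')^n\zeta_0^{-n}E^0 .$$

Here $E^n=V^n$, since the multiplier is unique, so this contradicts the definition of $\zeta_0$. Thus $R(\rho)<(1+2\gamma_{\max})^{-1/2}$, and

$$T(\rho)\le\frac1{\gamma_{\max}}+\frac32=\frac1\eta+\frac9{1-9\eta}+\frac32\le\frac1\eta+18 .$$

Undoing the normalization proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Take $B_d=-I$ and $F(x)=\frac12x^\top Hx$, where $H=\operatorname{diag}(h_1I,hI,\dots,hI)$, $h\in[\mu,L]$ and $0<h_1\le L_1$. The iteration is linear in $(y,b)$, and its spectral radius is at most $R(\rho)$.

The iteration matrix depends on $h_1$ only through $A_1(h_1I+A_1^\top A_1)^{-1}A_1^\top$, which has limits as $h_1\to0$ and as $h_1\to\infty$. By continuity of the spectral radius, we may also use $h_1=0$. When $L_1=\infty$, we may also use $h_1=\infty$, which fixes $x_1=0$.

**Lemma 2.** *Let $h_1>0$, $s\in\mathbb C\setminus\{0,\pm1\}$ and $\omega^2=1-s^2$. If*

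$$Q(s)=(A+\omega B)^\top(A+\omega B)+s^2B^\top B+sH$$

*is singular, then $1/(1-s)$ is an eigenvalue of the iteration. For $h_1=\infty$, the same holds with the root's rows and columns deleted.*

*Proof.* The sequences $x^k=(1-s)^{-k}x$ and $y^k=Cx^k/s$ satisfy (4) exactly when

$$(sH+C^\top C-s^2A^\top B)x=0 .$$

The matrix $A^\top B$ is block superdiagonal, while $A^\top A$, $B^\top B$ and $H$ are block diagonal. Conjugation by $\operatorname{diag}(\omega^dI)$, which is Young's scaling [19], turns the displayed matrix into $Q(s)$. A nonzero solution has $(y,b)\ne0$, since otherwise $Hx=0$. ∎

*A slow mode for large penalties.* Let $h_1=0$ and $h\ne1$. Choose $x_1$ with $A_1x_1\ne0$, and set

$$x_{d+1}=\frac{A_dx_d}{1-h^2},\qquad y_d=hx_{d+1}.$$

The sequence $(1+h)^{-k}(x,y)$ has $p^k=0$ and satisfies (4). Hence $R(\rho)\ge1/(1+h)$. Letting $h\downarrow\mu$ gives

$$T(\rho)\ge1+1/\mu. \tag{13}$$

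*A slow mode for small penalties.* Assume $L_1<\infty$. The case $L_1=\infty$ follows by a limit, because the classes of costs are nested and $\nu$ is continuous in $1/L_1$. Take $h_1=L_1$ and $h=L$, and put $t_0=(1-1/\kappa)/\nu$.

We must show $T(\rho)\ge t_0-7$. This is trivial if $t_0<8$, and it follows from (13) if $t_0-4<1/\mu$. In the remaining case, let $\theta=1/(t_0-4)$ and $\sigma=\sqrt{L\nu}$. Then $\theta\le\min\{1/4,\ 2/t_0,\ L/\kappa\}$, so $\theta^2\le2\sigma^2/(\kappa-1)\le2\sigma^2$. Therefore

$$(\sigma+\theta^2)^2\le\sigma^2(1+\sqrt2\,\theta)^2\le\sigma^2(1+4\theta)=\sigma^2\theta t_0\le\theta(L-\theta). \tag{14}$$

Let $n_0=\dim\ker C$. The smallest positive generalized eigenvalue of $(C^\top C,H)$ is $\nu$. So $\|Cx\|^2\le\nu x^\top Hx$ on a subspace of dimension $n_0+1$. Take $\omega=\sqrt{1-\theta^2}$, so that $1-\omega\le\theta^2$. Since $\|Bx\|^2\le x^\top Hx/L$, inequality (14) gives, on that subspace,

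$$x^\top Q(-\theta)x\le\frac{(\sigma+\theta^2)^2+\theta^2-\theta L}L\,x^\top Hx\le0 .$$

For small $\theta'>0$, the real symmetric matrix $Q(-\theta')$ is close to $C^\top C$, and hence positive definite on $(\ker C)^\perp$. Its $(n_0+1)$-th smallest eigenvalue is thus positive for small $\theta'$ and nonpositive at $\theta'=\theta$. It vanishes at some $\theta'\in(0,\theta]$. Lemma 2 gives $R(\rho)\ge1/(1+\theta)$, that is, $T(\rho)\ge t_0-3$.

Undoing the normalization gives the bound on $T(\rho)$. The bound on $T^\star$ follows because the maximum of two positive numbers is at least their geometric mean. ∎

## Appendix E. Proof of Theorem 4

The upper bound follows from Theorem 2 and (3).

For the lower bound, put $n=D-1$ and consider any sequence of penalties. After passing to a subsequence, the normalized modulus satisfies $n\mu\to\hat\mu\in[0,\infty]$. If $\hat\mu$ is $0$ or $\infty$, then Theorem 3 and (3) give $T(\rho)/n\to\infty$. So assume $0<\hat\mu<\infty$.

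Take $h_1=\infty$ and $h\in\{\mu,\kappa\mu\}$, with $nh\to\hat h$. The iteration splits over the scalar leaf variables, and we keep one chain with $n$ edges. The equation $Q(s)\xi=0$ becomes

$$\xi_0=0,\qquad\omega(\xi_{j+1}+\xi_{j-1})=(2+sh)\xi_j\quad(1\le j\le n),\qquad\omega\xi_{n+1}=\xi_n,$$

where $\xi_{n+1}$ is auxiliary and $\omega$ is the principal square root of $1-s^2$.

Set $s=u/n$ and $\xi_1=1$. Then $\xi_j=\sin(j\phi)/\sin\phi$, where

$$\cos\phi=\frac{2+sh}{2\omega}=1+\frac{u^2+\hat hu+o(1)}{2n^2}.$$

The function $\omega\xi_{n+1}-\xi_n$ is analytic for $|u|<n$. Locally uniformly in $u$,

$$\omega\xi_{n+1}-\xi_n=\frac{\cos((n+\frac12)\phi)}{\cos(\phi/2)}+O(1/n)\longrightarrow\cos\sqrt{-u^2-\hat hu}.$$

By Hurwitz's theorem, each root $u$ of

$$u^2+\hat hu+\pi^2/4=0 \tag{15}$$

is a limit of zeros of these functions. Lemma 2 then gives $\limsup n(1-R(\rho))\le-\operatorname{Re}u$.

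Let $u_\star=\pi/(2\sqrt{2\kappa-1})$. If $\hat\mu\le2u_\star$, take $h=\mu$. The roots of (15) sum to $-\hat\mu$, so one of them has $-\operatorname{Re}u\le u_\star$. If $\hat\mu>2u_\star$, take $h=\kappa\mu$. At $u=-u_\star$, the left side of (15) is less than $(1-2\kappa)u_\star^2+\pi^2/4=0$, so there is a root in $(-u_\star,0)$. In both cases $\liminf T(\rho)/n\ge1/u_\star$. ∎

## Appendix F. Proof of Proposition 1

We return to the original units. Let $\sigma=\sigma_{\min}(\Lambda)$. It is at most $1$, because the first block row of $\Lambda$ is $(-I,0,\dots,0)$. The claim is trivial for $\sigma=1$, so assume $\sigma<1$.

Choose a unit vector $v$ with $\|\Lambda^\top v\|=\sigma$, and take $z=0$ and $r=\delta/\rho$ in (2). The choice $y=v$, $\delta=0$ gives

$$\gamma^\star\le2(1-t)\rho\sigma^2/L .$$

The choice $y=(\Lambda+I)^\top v$, $\delta=\Lambda^\top v$ makes the first term of (2) vanish and has $\|y\|\ge1-\sigma$. Since $\sigma_0<t\mu$, it gives

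$$\gamma^\star\le\frac{t\mu\sigma^2}{\rho(1-\sigma)^2}.$$

Multiplying the two bounds and using $t(1-t)\le1/4$ yields $1/\gamma^\star\ge\chi(\chi-1)\sqrt{2\kappa}$. Finally, $T_{\rm SDP}\ge2/\gamma^\star$. ∎
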